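# Online Robust PCA on Arbitrary Streams with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## 1 Algorithm solving Problem (1.1)

The columns $z_1,\dots,z_n\in\mathbb R^p$ of a matrix $Z$ are revealed one at a time. The batch problem is principal component pursuit,

$$\min_{X,E}\ \tfrac12\|Z-X-E\|_F^2+\lambda_1\|X\|_*+\lambda_2\|E\|_1. \tag{1.1}$$

Let $h(x)=\min_e\{\frac12(x-e)^2+\lambda_2|e|\}$ be the Huber function, and let $H$ denote its sum over the entries of a vector or matrix. Eliminating $E$ gives the objective $\mathcal P(X)=H(Z-X)+\lambda_1\|X\|_*$. An online method returns a basis $L$, whose cost is

$$\Phi(L)=\sum_{t=1}^n\ell(z_t,L)+\frac{\lambda_1}2\|L\|_F^2,\qquad \ell(z,L)=\min_c\Big\{H(z-Lc)+\frac{\lambda_1}2\|c\|^2\Big\}.$$

Fitting each sample on $L$ produces a matrix $X$ with $\mathcal P(X)\le\Phi(L)$. By the variational formula for the nuclear norm,

$$\mathrm{OPT}_r\triangleq\min_{L\in\mathbb R^{p\times r}}\Phi(L)=\min_{\operatorname{rank}X\le r}\mathcal P(X).$$

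This is the optimal value of (1.1) whenever (1.1) has a solution of rank at most $r$.

The main theorem of Feng, Xu & Yan (2013) states that one pass with $O(pr)$ memory reaches the global optimum asymptotically. It assumes bounded i.i.d. samples, the correct rank and full-rank iterates, and it gives no rate. We remove these assumptions, using different algorithms, and determine how much memory the task needs.

- **Theorem 1.** For every stream, in any order, and every $r$, one pass finds a $p\times r$ basis within a factor $1+\varepsilon$ of $\mathrm{OPT}_r$. The memory is $\tilde O(pr/\varepsilon^2+\mathrm{poly}(r/\varepsilon))$ bits.
- **Theorem 2.** For $p\ge(r/\varepsilon^2)^3$, every one-pass algorithm needs $\Omega\big(pr/(\varepsilon^2\log(1/\varepsilon))\big)$ bits. This holds even if (1.1) has a solution of rank at most $r$ and the returned basis may have any width. Thus the memory complexity is $\tilde\Theta(pr/\varepsilon^2)$ for $p\ge\mathrm{poly}(r/\varepsilon)$.
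- **Theorem 3.** For bounded i.i.d. samples, $O(pr)+\mathrm{poly}(r/\varepsilon)$ numbers suffice to reach the global optimum of the expected loss within normalized error $\varepsilon$. The number of samples is $\mathrm{poly}(r/\varepsilon)$, independent of $p$.
- **Theorem 4.** If the error is measured against the size of the low-rank solution, the optimal memory is attained in polynomial time.

Theorems 1 and 3 use a search that is exponential in $r$ and $1/\varepsilon$. Section 9 discusses this limitation and the earlier guarantees.

Throughout, $\Delta$ is a sufficiently large known integer that bounds $n,p,r,1/\varepsilon,\lambda_1^{\pm1},\lambda_2^{\pm1}$ and the magnitudes of the entries. The notation $\tilde O$ hides powers of $\log\Delta$, so the size of the corruptions enters only through their bit length. We call an error *negligible* if it can be made smaller than any prescribed constant power of $1/\Delta$ by adjusting constants.

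The algorithm keeps two linear sketches. The first generates a list of bases, and the second selects one of them. The random matrices $S,S'$ and their estimators $\mathcal E,\mathcal E'$ come from Lemma 1. The matrix $U$ and its estimator $\mathcal Q$ come from Lemma 2. Their sizes, and the finite grids $\Gamma,\Gamma'\subset\mathbb R$, are fixed in Section 4. We write $z^j\in\mathbb R^n$ for the $j$-th row of $Z$.

---

**Algorithm 1.1** Basis from Two Sketches

**Input:** the stream $z_1,\dots,z_n$ and parameters $r,\varepsilon,\lambda_1,\lambda_2$.

**for** each sample **do** add its contribution to $SZ^T$ and to $S'ZU$, and discard it.

**for** each matrix $\Theta$ in a grid containing $\{SR:R\in\Gamma^{n\times r}\}$ **do**

1. Form the basis $L_\Theta$ whose $j$-th row minimizes $\mathcal E(Sz^j-\Theta l)+\frac{\lambda_1}2\|l\|^2$ over $l\in\Gamma^r$.
2. For each column $y_i$ of $ZU$, compute from the second sketch
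$$v_i=\min_{c\in\Gamma'^r}\Big\{\mathcal E'(S'y_i-S'L_\Theta c)+\frac{\lambda_1}2\|c\|^2\Big\}.$$
3. Give $L_\Theta$ the score $\mathcal Q(v)+\frac{\lambda_1}2\|L_\Theta\|_F^2$.

**Return** the basis with the smallest score.

---

## 2 Proof of Lemma 1

This lemma applies the Lévy sketches of Pettie & Wang (2024), with their splitting of a signed Fourier expansion, to the Huber function. The use of a pseudorandom generator follows Indyk (2006).

**Lemma 1** [Sketch of the Huber loss] Fix a constant $a\ge1$ and let $d\le\Delta$. There are an estimator $\mathcal E$ and a random integer matrix $S$, with $d$ columns and $\tilde O(\varepsilon^{-2}\log(2/\delta))$ rows, such that each fixed $x\in[-\Delta^a,\Delta^a]^d$ satisfies

$$|\mathcal E(Sx)-H(x)|\le\varepsilon H(x)+\Delta^{-a}$$

with probability at least $1-\delta$. The entries of $S$ are bounded by $\Delta^{O(1)}$. Each row is generated in polylogarithmic space from a seed of $O(\log^2\Delta)$ bits.

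*Proof.* Let $T=\Delta^b$ for a large integer constant $b$. Put $\omega_k=\pi k/T$ and $a_k=2\sin(\lambda_2\omega_k)/(T\omega_k^3)$. Expanding $h''=\mathbf 1_{[-\lambda_2,\lambda_2]}$ in a Fourier series on $[-T,T]$ and integrating twice gives

$$h(t)=\frac{\lambda_2t^2}{2T}+\sum_{k\ge1}a_k(1-\cos\omega_kt).$$

For $|t|\le\Delta^a$, the first term and the tail $k>T^2$ are negligible. Let $a_k^\pm$ be the positive and negative parts of $a_k$, and define

$$Q_\pm=\sum_{i\le d}\sum_{k\le T^2}a_k^\pm(1-\cos\omega_kx_i).$$

Then $H(x)=Q_+-Q_-$ up to a negligible error.

The cancellation in this difference is only logarithmic. The bound $|a_k|\le2/(T\omega_k^3)$ shows that $\sum_{k\le T^2}|a_k|(1-\cos\omega_kt)=O(t^2\log T)$. The bound $|a_k|\le2\lambda_2/(T\omega_k^2)$ shows that the same sum is at most

$$\lambda_2\sum_{k\ge1}\frac{2(1-\cos\omega_kt)}{T\omega_k^2}=\lambda_2\Big(|t|-\frac{t^2}{2T}\Big).$$

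Since $h(t)\ge\frac12\min(t^2,\lambda_2|t|)$, we obtain

$$Q_++Q_-\le O(\log\Delta)\,H(x). \tag{2.1}$$

Fix a sign, and write $Q=Q_\pm$. For each power of two $G\in[1/T,T]$, draw rows $\xi$ with entries $\xi_i=\sum_{k\le T^2}k(N_{ik}-N'_{ik})$. Here the $N_{ik},N'_{ik}$ are independent Poisson variables of mean $a_k^\pm/(2G)$. Then

$$\mathbb E\cos(\pi\langle\xi,x\rangle/T)=e^{-Q/G}. \tag{2.2}$$

Let $\gamma\le1/20$ be a small multiple of $\varepsilon/\log\Delta$. By Hoeffding's inequality, $\tilde O(\gamma^{-2}\log(2/\delta))$ rows give averages $\hat m_G$ within $\gamma$ of (2.2), for all $G$ and both signs, with probability $1-\delta$.

Take the smallest $G$ with $\hat m_G\ge1/2$. It exists because $Q\le T/4$ for large $b$. Either $G\le2/T$, or $e^{-2Q/G}\le0.55$ and hence $G\le4Q$. Therefore

$$|-G\log\hat m_G-Q|\le3\gamma G\le12\gamma Q+1/T.$$

We let $\mathcal E$ be the difference of the two estimates. Its accuracy follows from (2.1).

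This argument only needs independent rows that satisfy (2.2) within $\gamma/2$. Replace each Poisson variable by a sum of $\Delta^{O(1)}$ Bernoulli variables whose parameters have $O(\log\Delta)$ bits. The total variation error is negligible. For fixed $x$, the cosine is now computed to negligible error by a read-once branching program of width and length $\Delta^{O(1)}$ in the random bits. By Lemma 3, each row can be generated from its own seed of $O(\log^2\Delta)$ bits, with a negligible change in (2.2). $\square$

## 3 Proof of Lemma 2

Call $\varphi:\mathbb R^p\to[0,\infty)$ *admissible* if it is convex and even, $\varphi(0)=0$, $\sqrt\varphi$ is subadditive, and

$$\varphi(x+y)+\varphi(x-y)\le2\varphi(x)+2\varphi(y). \tag{3.1}$$

The next sketch does not depend on $\varphi$, so it can be formed before any basis is known. It combines subsampling by level sets, as in Indyk & Woodruff (2005), with the stopping argument of Hoffmann-Jørgensen (1974).

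**Lemma 2** [Sketch of a sum of unknown losses] Fix a constant $a\ge1$, and let $\varepsilon$ be below a small absolute constant. There are an estimator $\mathcal Q$ and a random $U\in\{0,\pm1\}^{n\times s}$ with independent entries and $s=\mathrm{poly}(\varepsilon^{-1}\log\Delta)\log(2/\delta)$, with the following property. Fix $Z$ and an admissible $\varphi$ with $Q=\sum_t\varphi(z_t)\le\Delta^a$, and let $y_i$ be the columns of $ZU$. With probability at least $1-\delta$, every vector $v$ with $|v_i-\varphi(y_i)|\le\varepsilon\varphi(y_i)+\Delta^{-a-6}$ for all $i$ satisfies

$$|\mathcal Q(v)-Q|\le O(\varepsilon)Q+\Delta^{-a}.$$

*Proof.* Suppose first that a bound $G\ge\max(Q,\Delta^{-a}/2)$ is known. Define $N(\tau)=\#\{t:\varphi(z_t)>\tau\}$ and $\tau_j=G(1+\varepsilon)^{-j}$. Let $J$ be the first index with $\tau_J\le\varepsilon G/n$, and put $\beta=\varepsilon^4/(6J)$.

Fix $\tau=\tau_j$ with $1\le j\le J$, and let $\theta$ be $\beta\tau/G$ rounded down to a power of two. Select each sample independently with probability $\theta$, give it a random sign, and let $y$ be the resulting sum. By (3.1) and induction, the part $y_I$ of this sum over any fixed index set $I$ satisfies

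$$\mathbb E\varphi(y_I)\le\theta Q\le\beta\tau. \tag{3.2}$$

**Lower estimate.** Call $t$ heavy if $\varphi(z_t)>(1+3\varepsilon)^2\tau$. The expected number of selected heavy indices is at most $\beta$. By (3.2), the sum over the other indices has loss above $\varepsilon^2\tau$ with probability at most $\beta/\varepsilon^2$. If this does not happen and exactly one heavy index is selected, subadditivity gives $\varphi(y)>(1+2\varepsilon)^2\tau$. Thus

$$\Pr[\varphi(y)>(1+2\varepsilon)^2\tau]\ge\theta N((1+9\varepsilon)\tau)-2\beta^2/\varepsilon^2. \tag{3.3}$$

**Upper estimate.** Suppose that $\varphi(y)>(1-2\varepsilon)^2\tau$, although every selected sample has loss at most $(1-4\varepsilon)^2\tau$. Stop when the partial sum first has loss above $\varepsilon^2\tau$. Its loss is then at most $(1-3\varepsilon)^2\tau$, so the remaining sum also has loss above $\varepsilon^2\tau$.

The losses of the partial sums form a submartingale. By Doob's inequality and (3.2), stopping has probability at most $\beta/\varepsilon^2$. Given the stopping time, the same bound holds for the event about the remaining sum. Thus

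$$\Pr[\varphi(y)>(1-2\varepsilon)^2\tau]\le\theta N((1-9\varepsilon)\tau)+\beta^2/\varepsilon^4. \tag{3.4}$$

**The estimator.** Let $ZU$ contain $\tilde O(\beta^{-4}\log(2/\delta))$ independent copies of $y$ for each threshold. By Hoeffding's inequality, the frequencies of all the events in (3.3) and (3.4) are within $\beta^2$ of their probabilities. The condition $v_i>\tau$ follows from the first event and implies the second. Its frequency divided by $\theta$, denoted $\hat N(\tau)$, therefore obeys

$$N((1+9\varepsilon)\tau)-\frac G{J\tau}\le\hat N(\tau)\le N((1-9\varepsilon)\tau)+\frac G{J\tau}.$$

Put $\hat Q_G=\sum_{j=1}^J\varepsilon\tau_j\hat N(\tau_j)$. Since $\varepsilon\tau_j=\tau_{j-1}-\tau_j$, sample $t$ contributes $(1+O(\varepsilon))\varphi(z_t)+O(\tau_J)$ to each of the sums $\sum_j\varepsilon\tau_jN((1\pm9\varepsilon)\tau_j)$. Hence $|\hat Q_G-Q|\le O(\varepsilon)G\le G/8$.

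To remove the knowledge of $G$, include columns for all powers of two $G\in[\Delta^{-a}/2,2\Delta^a]$. Start from the largest, and halve $G$ while $\hat Q_G<G/4$. This preserves $G\ge Q$. At termination, either $G\le8Q$ or $G$ is the smallest value. We return $\hat Q_G$. $\square$

## 4 Proof of Theorem 1

**Theorem 1** [Global optimality on arbitrary streams] Algorithm 1.1 uses one pass and $\tilde O(pr/\varepsilon^2+\mathrm{poly}(r/\varepsilon))$ bits, including seeds and working space. For every fixed $Z$, with probability at least $1-1/\Delta$ it returns $L\in\mathbb R^{p\times r}$ with

$$\Phi(L)\le(1+\varepsilon)\mathrm{OPT}_r+1/\Delta.$$

The guarantee holds simultaneously for all prefixes of the stream. An update takes time $\Delta^{O(1)}$, and extracting a basis takes time $\exp(\tilde O(r^2/\varepsilon^2))$.

*Proof.* Guessing the sketch of an unknown factor is the idea of Ban et al. (2019). Their algorithm evaluates its guesses on the input matrix. Here the samples are gone, and the second sketch takes their place.

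**Discretization.** Let $\Gamma$ consist of the multiples of $\Delta^{-C}$ in $[-\Delta^C,\Delta^C]$, for a large constant $C$. Since $h$ is $\lambda_2$-Lipschitz, rounding the samples to $\Gamma$ changes every cost negligibly. Define

$$\Psi(L,R)=H(Z-LR^T)+\tfrac{\lambda_1}2(\|L\|_F^2+\|R\|_F^2),$$

so that $\Phi(L)=\min_R\Psi(L,R)$. Comparison with $(0,0)$ shows that a minimizer of $\Psi$ has $\|L\|_F^2+\|R\|_F^2\le2\Delta^5$. Hence some pair $(L^\circ,R^\circ)$ with entries in $\Gamma$ attains $\mathrm{OPT}_r$ up to a negligible error.

**The list contains a good basis.** Take $S$ from Lemma 1 with $d=n$ and $\delta=(\Delta^3p|\Gamma|^r)^{-1}$. It has $\tilde O(r/\varepsilon^2)$ rows. With probability $1-\Delta^{-3}$, it is accurate on all the vectors $z^j-R^\circ l$, for $j\le p$ and $l\in\Gamma^r$.

The function $\Psi(\cdot,R^\circ)$ separates over the rows of $L$. For $\Theta^\circ=SR^\circ$, step 1 minimizes an accurate estimate of each row's term. Up to negligible errors,

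$$\Phi(L_{\Theta^\circ})\le\Psi(L_{\Theta^\circ},R^\circ)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{OPT}_r. \tag{4.1}$$

The entries of $SR$ are multiples of $\Delta^{-C}$ bounded by $\Delta^{O(1)}$. The list therefore has length $K=\exp(\tilde O(r^2/\varepsilon^2))$.

**Every loss $\ell(\cdot,L)$ is admissible.** We have $h(x)=g(x^2)$ for a concave increasing $g$ with $g(0)=0$. Consequently,

$$h(x+y)+h(x-y)\le2g(x^2+y^2)\le2h(x)+2h(y).$$

Also $\sqrt{h(x)}/x$ is nonincreasing for $x>0$, so $\sqrt h$ is subadditive. By Minkowski's inequality, $(z,c)\mapsto H(z-Lc)+\frac{\lambda_1}2\|c\|^2$ is admissible. Minimization over $c$ preserves admissibility, as one sees by adding and subtracting the minimizing coefficients.

**All scores are accurate.** Condition on $S$, which fixes the list. Every basis has $\sum_t\ell(z_t,L)\le H(Z)\le\Delta^4$. Take an independent $U$ from Lemma 2 with $a=4$ and $\delta=(\Delta^3K)^{-1}$, and let $s$ be its number of columns.

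Condition also on $U$. The vectors $y_i$, the listed bases and their optimal coefficients all have polynomially bounded entries. Thus there is a grid $\Gamma'$ of size $\Delta^{O(1)}$ such that restricting $c$ to $\Gamma'^r$ changes each $\ell(y_i,L_\Theta)$ negligibly.

Take an independent $S'$ from Lemma 1 with $d=p$, a large $a$, and $\delta=(\Delta^3Ks|\Gamma'|^r)^{-1}$. With probability $1-\Delta^{-3}$, it is accurate on every vector $y_i-L_\Theta c$. Then all the vectors $v$ in step 2 meet the hypothesis of Lemma 2. So every score is $(1\pm O(\varepsilon))\Phi(L_\Theta)\pm\Delta^{-4}$.

Combining this with (4.1) and rescaling $\varepsilon$ proves the bound, with failure probability at most $3\Delta^{-3}$. A prefix is a stream padded with zero columns, so a union bound covers all prefixes.

**Resources.** The sketch $SZ^T$ takes $\tilde O(pr/\varepsilon^2)$ bits. Both dimensions of $S'ZU$ are $\tilde O(\mathrm{poly}(r/\varepsilon))$, because they depend on $K$ only through $\log K$. We store the seeds of $S$ and $S'$. Each row of $U$ is drawn when its sample arrives and is then discarded. The search holds only the current basis and the best one, and it takes time $K\Delta^{O(r)}$. $\square$

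## 5 Proof of Theorem 2

**Theorem 2** [Memory lower bound] Let $\varepsilon$ be below a small absolute constant, and let $p\ge(r/\varepsilon^2)^3$. There are parameters $\lambda_2=1$, $\lambda_1=\Theta(\sqrt p)$ and $n\le r/\varepsilon^2$ with the following property. Suppose that whenever $\mathcal P$ has a minimizer $X^*$ of rank at most $r$, a one-pass algorithm returns, with probability at least $2/3$, a basis $L$ of any width with

$$\Phi(L)\le(1+\varepsilon)\mathcal P(X^*)+\varepsilon\lambda_2\sqrt{np}\,\|X^*\|_F. \tag{5.1}$$

Then it uses $\Omega\big(pr/(\varepsilon^2\log(1/\varepsilon))\big)$ bits, even on half-integer inputs of magnitude $O(1/\varepsilon)$.

*Proof.* The first part of the stream hides a sign matrix $G$. The last $r$ samples act as a query, and a nearly optimal basis must reveal information about $G$ in the queried directions. Price & Xun (2024) use such queries for ordinary streaming PCA.

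Decrease $r$ to a power of two. We use small constants $c_0,\delta,c_1$, chosen in that order. Let $m$ be the largest power of four below $c_1/(\varepsilon^2\log(1/\varepsilon))$, and let $q$ be the power of four in $(p/8,p/2]$. Set

$$N=rm,\qquad\tau=\sqrt m,\qquad\kappa=\sqrt{2\log(4m)},\qquad A=\lceil8\kappa+11\rceil.$$

We may assume that $m$ is large, $q\ge N^3$ and $10\varepsilon A\tau\le\delta$. The construction uses $q$ *upper* rows and $q$ *lower* rows. All displayed matrices are padded with zero rows to dimension $p$.

**Construction of the queries**

We use the following identity twice. Let $B_1,\dots,B_T$ have a common Gram matrix $\Sigma$ and at most $T$ columns. Let $D_t$ be the diagonal matrix holding the first entries of row $t$ of a Hadamard matrix of order $T$. Then the vertical stack of the $B_tD_t$ has Gram matrix

$$\sum_tD_t\Sigma D_t=T\operatorname{diag}(\Sigma). \tag{5.2}$$

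Put $k=\lfloor c_0r\rfloor+1$. There is an $r\times r$ sign matrix $R$ such that every real $R'$ of rank less than $k$ has $R_{ab}R'_{ab}\le0$ in at least $r^2/10$ positions. This is trivial for $k=1$. Otherwise, apply Lemma 4 to a factorization of $R'$. It gives at most $(8er/(k-1))^{2r(k-1)}\le2^{r^2/4}$ sign patterns when $c_0$ is small. Each pattern agrees in more than nine tenths of the positions with at most $2^{r^2/2}$ sign matrices, so $R$ exists.

By (5.2), stacking $r$ column-signed copies of $R$ gives a matrix $Y_0$ with orthogonal columns. Let $W$ be the Sylvester Hadamard matrix of order $m$. Stack copies of $Y_0\otimes W$ to obtain $F\in\{\pm1\}^{q\times N}$ with $F^TF=qI$.

Let $K$ be the $m\times m$ tensor power of the $4\times4$ Hadamard matrix $\mathbf 1\mathbf 1^T-2I$. Two facts are immediate in order four and pass to tensor powers:

- $WK/\tau$ is a sign matrix.
- Entrywise multiplication by a row of $W$ permutes the columns of $K$ up to sign.

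For $i\le m$, define $C_i=I_r\otimes(Ke_i/\tau)$ and $Y_i=FC_i$. The matrix $[C_1,\dots,C_m]$ is orthogonal. The rows of $Y_i$ split into copies of $R$, up to row and column signs. Hence

$$\|\alpha Y_i-X'\|_1\ge\alpha qr/10\qquad\text{if }\alpha>0\text{ and }\operatorname{rank}X'<k. \tag{5.3}$$

**Construction of the hidden matrices**

Call $g\in\{\pm1\}^N$ *flat* if $\|C_i^Tg\|_\infty\le\kappa$ for every $i$. By Hoeffding's inequality, each of its $r$ blocks meets this condition with probability at least $1/2$. So at least $2^{N-r}$ vectors are flat.

Consider the matrices with $q_0=q/(2N)$ flat rows, and append $r$ all-ones columns to each. At least $2^{q_0(N-r)}q^{-4N^2}$ of them share a Gram matrix. Stack any $2N$ members of this class as in (5.2), using the Hadamard matrix $W'\otimes W$, where $W'$ has order $2r$. By the second fact above, the sign changes preserve flatness.

The stack has the form $[G,S]$, where $S$ is a fixed $q\times r$ sign matrix. Its columns are orthogonal, and the rows of $G$ are flat. The resulting family $\mathcal G$ of matrices $G$ has size at least $2^{qN-D}$, where

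$$D=qr+8N^3\log_2q\le\Big(\frac1m+\frac{24\log_2N}N\Big)qN. \tag{5.4}$$

**The optimal solution**

Fix $G\in\mathcal G$ and a query $i$, and write $C=C_i$ and $Y=Y_i$. The stream and its dual certificate are

$$Z=\begin{bmatrix}AF&(5\tau+\frac12)Y\\AG&A\tau S\end{bmatrix},\qquad U=\begin{bmatrix}F&Y/2\\G&S\end{bmatrix}.$$

The first $N$ samples do not depend on $i$, and the last $r$ do not depend on $G$. Set $\lambda_1=\frac32\sqrt q$. We have

$$U^TU=q\begin{bmatrix}2I&C/2\\C^T/2&\frac54I\end{bmatrix}.$$

Its top eigenvalue is $\lambda_1^2$, with multiplicity $r$, and its other eigenvalues are at most $2q$. The top left and right singular vectors of $U$ are the columns of

$$P=\frac1{\sqrt{45q}}\begin{bmatrix}5Y\\4GC+2S\end{bmatrix},\qquad Q=\frac1{\sqrt5}\begin{bmatrix}2C\\I\end{bmatrix}.$$

Put $X^*=15\tau\sqrt q\,PQ^T$. Its upper right block is $5\tau Y$. The entries of its upper left, lower left and lower right blocks are bounded by $10$, $8\kappa+4$ and $(4\kappa+2)\tau$, respectively. The choice of $A$ therefore gives $h'(Z-X^*)=U$ entrywise. Since $U\in\lambda_1\partial\|X^*\|_*$, the matrix $X^*$ is a minimizer of rank $r$.

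We have $\mathcal P(X^*)\le\|Z\|_1\le4Aqrm$ and $\sqrt{np}\|X^*\|_F\le60qrm$. Let $X$ be the fit of the samples on a basis satisfying (5.1). Then

$$\mathcal P(X)-\mathcal P(X^*)\le10\varepsilon Aqrm\le\delta\tau qr. \tag{5.5}$$

**Structure of a nearly optimal solution**

Put $\mathcal D(U)=\langle U,Z\rangle-\frac12\|U\|_F^2$, which equals $\mathcal P(X^*)$. With $E=Z-X$,

$$\mathcal P(X)-\mathcal D(U)=\big(\lambda_1\|X\|_*-\langle U,X\rangle\big)+\sum_{j,t}\big(h(E_{jt})-U_{jt}E_{jt}+\tfrac12U_{jt}^2\big). \tag{5.6}$$

Every term on the right is nonnegative. We draw three consequences.

First, let $U_0$ be $U$ with its upper right block set to zero. Then $\|U_0\|=\sqrt{2q}$ and $\mathcal D(U)-\mathcal D(U_0)\le3\tau qr$. Identity (5.6) also holds with $U_0$ in place of $U$. It gives $(\frac32-\sqrt2)\sqrt q\,\|X\|_*\le4\tau qr$, and so $\|X\|_*\le50\tau r\sqrt q$.

Second, let $P_\perp=I-PP^T$. A unit vector $x$ satisfies $\|U^Tx\|^2\le\lambda_1^2-\frac q4\|P_\perp x\|^2$, and hence $\lambda_1-\|U^Tx\|\ge\frac{\sqrt q}{12}\|P_\perp x\|^2$. For a singular value decomposition $X=\sum_j\sigma_jx_jy_j^T$, (5.5) and (5.6) give $\sum_j\sigma_j\|P_\perp x_j\|^2\le12\delta\tau r\sqrt q$. By Cauchy–Schwarz,

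$$\|P_\perp X\|_*\le25\sqrt\delta\,\tau r\sqrt q. \tag{5.7}$$

Third, let $X_B$ be the last $r$ columns of $X$, and let $X_u$ be their upper block. On that block the summands in (5.6) are at least $\frac12|E_{jt}|-\frac38$. Thus

$$\|(5\tau+\tfrac12)Y-X_u\|_1\le2\delta\tau qr+\tfrac34qr\le\tau qr/10.$$

Suppose that $\sigma_k(X_B)\le\tau\sqrt q/10$. Truncating $X_B$ to rank $k-1$ changes it by at most $\tau\sqrt{qr}/10$ in Frobenius norm, and so changes $X_u$ by at most $\tau qr/10$ in $\ell_1$ norm. This contradicts (5.3). Therefore $\sigma_k(X_B)>\tau\sqrt q/10$.

Let $V$ hold the top $k$ left singular vectors of $X_B$. Then $V=X_BT$ for a matrix $T$ with $\|T\|\le10/(\tau\sqrt q)$, and (5.7) gives

$$\|P_\perp V\|_*\le250\sqrt\delta\,r. \tag{5.8}$$

**Recovery of the hidden matrix**

Define $\Pi=VV^T$, $a=[Y;0]/\sqrt q$ and $w=[0;GC]/\sqrt q$. The columns of $[a,w]$ are orthonormal, with $P^Ta=5I/\sqrt{45}$ and $P^Tw=4I/\sqrt{45}$. Moreover, $\|\Pi-PP^T\Pi PP^T\|_*\le2\|P_\perp V\|_*$ and $\|P_\perp V\|_F^2\le\|P_\perp V\|_*$. Consequently,

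$$\operatorname{Tr}(w^T\Pi a)\ge\tfrac49\big(k-\|P_\perp V\|_F^2\big)-2\|P_\perp V\|_*\ge0.4k.$$

The last step uses (5.8), $k\ge c_0r$ and a small $\delta$. If the algorithm fails, the trace is still at least $-\frac12(\|V^Tw\|_F^2+\|V^Ta\|_F^2)\ge-k/2$. Its expectation is therefore at least $k/10$.

Let $O_i$ be the lower block of $\Pi a$ for query $i$. It is computable from the returned basis and the last $r$ samples, and $\|O_i\|_F^2\le k$. Run every query from the memory state reached after $N$ samples, and form $\hat G=\sum_iO_iC_i^T$. Then

$$\|\hat G\|_F^2\le mk,\qquad\mathbb E\langle\hat G,G\rangle\ge mk\sqrt q/10. \tag{5.9}$$

Let $G$ be uniform on $\mathcal G$, and fix the random bits of the algorithm so that (5.9) still holds. With $s$ bits of memory, $\hat G$ takes at most $2^s$ values. Comparison with independent uniform signs shows that each fixed value $M$ satisfies $\mathbb Ee^{t\langle M,G\rangle}\le2^De^{t^2mk/2}$. Summing over the values, applying Jensen's inequality and optimizing $t$ gives

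$$\mathbb E\langle\hat G,G\rangle\le\sqrt{2mk(s+D)\log2}.$$

Hence $s+D\ge qmk/200\ge c_0qN/200$. By (5.4), $D\le c_0qN/400$ for large $m$. Thus $s=\Omega(qN)=\Omega(prm)$. $\square$

## 6 Proof of Theorem 3

For i.i.d. samples and $\mu\ge0$, define $f_\mu(L)=\mathbb E\ell(z,L)+\frac\mu2\|L\|_F^2$. The case $\mu=0$ is the expected loss of Feng, Xu & Yan (2013). The case $\mu=\lambda_1/n$ is the expectation of $\Phi(L)/n$.

**Theorem 3** [Global convergence for i.i.d. samples] Suppose that $\|z\|_\infty\le B$. There is an algorithm that reads $\mathrm{poly}(r/\varepsilon)$ samples, stores $O(pr)+\mathrm{poly}(r/\varepsilon)$ numbers, and returns $L\in\mathbb R^{p\times r}$ with

$$\mathbb Ef_\mu(L)\le\inf_{\mathbb R^{p\times r}}f_\mu+\varepsilon\,p\,h(B).$$

The polynomials do not depend on $p,B,\lambda_1,\lambda_2,\mu$ or the distribution. With restarts, $f_\mu(L_t)\to\inf f_\mu$ almost surely, using $O(pr)+\mathrm{poly}(r,\log t)$ numbers at time $t$.

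*Proof.* We learn a rule that computes the coefficients of a sample from a few of its coordinates. Given that rule, the problem in $L$ is convex. The search for the rule follows the exhaustive sampling method of Goldreich, Goldwasser & Ron (1998).

**Normalization.** Put $y=z/B$ and $\bar h(x)=h(Bx)/h(B)$. Then $\bar h(1)=1$ and $|\bar h'(x)|\le2\max(1,|x|)$. For $L$ with rows $l_j$, define

$$g_\rho(x,l,c)=\bar h(x-\langle l,c\rangle)+\tfrac\rho2(\|l\|^2+\|c\|^2),\qquad V_\rho(L)=\mathbb E\min_c\frac1p\sum_jg_\rho(y_j,l_j,c).$$

Let $v(\rho)=\inf V_\rho\le1$. After rescaling $c$, the function $f_\mu(\alpha L)/(ph(B))$ has the same form, with weight $\mu\alpha^2/h(B)$ on the rows and weight $\lambda_1B^2/(\alpha^2ph(B))$ on the coefficient. Let $\rho^2$ be the product of these weights, which does not depend on $\alpha$. Then $\inf f_\mu\ge ph(B)v(\rho)$. For any positive $\rho'\ge\rho$, choosing $\alpha$ so that the second weight is $\rho'$ gives $f_\mu(\alpha L)\le ph(B)V_{\rho'}(L)$.

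Take $\rho'=\max(\rho,\rho_0)$ with $\rho_0=\varepsilon^3/(3r^2)$. We claim that

$$v(\rho')\le v(\rho)+2\varepsilon. \tag{6.1}$$

Since $v$ is nondecreasing, it suffices to show that $v(\rho_0)\le v(0)+2\varepsilon$. Given a subspace of dimension at most $r$, choose an Auerbach basis for the norm $\|x\|_1/p$. This is a basis of unit vectors whose coordinate functionals have norm one.

By Jensen's inequality, a best fit $x$ to $y$ has $\|y-x\|_1/p\le1$. Its coefficients are therefore at most $2$ in magnitude. At most an $\varepsilon$ fraction of the rows of the basis have $\ell_1$ norm above $r/\varepsilon$, and setting them to zero costs at most $\varepsilon$. The penalty is then at most $\frac{\rho_0}2(r^2/\varepsilon^2+4r)\le\varepsilon$. This proves (6.1).

**Discretization.** Write $g=g_{\rho'}$, and let $\mathcal B\subset\mathbb R^r$ be the ball of radius $R=\sqrt{2/(\rho'\varepsilon)}$. Comparison with $c=0$ shows that optimal coefficients lie in $\mathcal B$. Since $v(\rho')\le1$, all but an $\varepsilon$ fraction of the rows of a minimizer lie in $\mathcal B$. Setting the other rows to zero costs at most $\varepsilon$.

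On $[-1,1]\times\mathcal B^2$, the function $g$ is bounded by some $K=\mathrm{poly}(r/\varepsilon)$ and is $K/R$-Lipschitz in $l$ and in $c$. Let $\mathcal N$ be an $(\varepsilon R/K)$-net of $\mathcal B$ with $|\mathcal N|\le(3K/\varepsilon)^r$. Some $L^\circ$ with rows in $\mathcal N$ has value at most $v(\rho')+3\varepsilon$, even when the coefficients are restricted to $\mathcal N$.

**Learning the rule.** Draw independent uniform coordinates $j_1,\dots,j_d$, where $d=O(K^2\varepsilon^{-2}\log|\mathcal N|)$. For $\Theta\in\mathcal N^d$, define

$$c_\Theta(y)=\arg\min_{c\in\mathcal N}\sum_{a\le d}g(y_{j_a},\Theta_a,c),\qquad W(\Theta)=\frac1p\sum_j\min_{l\in\mathcal N}\mathbb E_y\,g(y_j,l,c_\Theta(y)).$$

Let $\Theta^\circ$ consist of the sampled rows of $L^\circ$. For each $y$, apply Hoeffding's inequality and a union bound over $c$. This gives $\mathbb EW(\Theta^\circ)\le v(\rho')+4\varepsilon$.

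To estimate $W$, replace the average over $j$ by an average over $d'$ fresh random coordinates, and replace $\mathbb E_y$ by an average over $n'$ samples. Apply Hoeffding's inequality first to the coordinates, with a union bound over $\Theta$. Then apply it to the samples, with a union bound over $\Theta$, $l$ and the chosen coordinates. For suitable $d',n'=\mathrm{poly}(r/\varepsilon)$, the expected maximal error is at most $\varepsilon$.

A minimizer $\hat\Theta$ of the estimate therefore has $\mathbb EW(\hat\Theta)\le v(\rho')+6\varepsilon$. Finding it requires only a table of $(d+d')n'$ entries.

**Learning the basis.** For all rows in parallel, run projected stochastic gradient descent over $\mathcal B$ on the convex function $l\mapsto\mathbb E_yg(y_j,l,c_{\hat\Theta}(y))$. Use $\lceil K^2/\varepsilon^2\rceil$ fresh samples. This takes $O(pr)$ numbers. By Lemma 5, the averaged iterate $\bar L$ has $\mathbb EV_{\rho'}(\bar L)\le v(\rho')+7\varepsilon$. Return $\alpha\bar L$, apply (6.1), and rescale $\varepsilon$.

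For the last assertion, start run $k$ at time $2^k$ with $\varepsilon=k^{-2}$. For all large $k$, it ends before the next run starts. The expected gaps are summable, so the gaps tend to zero almost surely. $\square$

## 7 Proof of Theorem 4

**Theorem 4** [Optimal memory in polynomial time] Suppose that $\mathcal P$ has a minimizer $X^*$ of rank at most $r$. For every stream, storing $m=O(r\varepsilon^{-2}\log\Delta)$ random columns suffices to compute a basis $L$ of width at most $m$ with

$$\mathbb E\Phi(L)\le\mathcal P(X^*)+\varepsilon\lambda_2\sqrt{np}\,\|X^*\|_F+1/\Delta.$$

The computation consists of $m$ convex quadratic programs and $O(m)$ eigendecompositions of order at most $m$.

The error per entry is $\varepsilon\lambda_2$ times the root mean square entry of $X^*$. By Markov's inequality and Theorem 2, the memory is optimal up to logarithms for $p\ge\mathrm{poly}(r/\varepsilon)$.

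*Proof.* We use the matrix exponentiated gradient method of Tsuda, Rätsch & Warmuth (2005). Learning a shared representation by online convex optimization over positive semidefinite matrices appears in Denevi et al. (2018) and Bullins et al. (2019).

By duality, $\ell(z,L)=\tilde\ell(z,LL^T/\lambda_1)$, where

$$\tilde\ell(z,M)=\max_{\|u\|_\infty\le\lambda_2}\Big\{\langle u,z\rangle-\tfrac12\|u\|^2-\tfrac12u^TMu\Big\}$$

is convex in $M\succeq0$. Let $\mu_0=\Delta^{-C}$ for a large constant $C$, and put $\Lambda=(C+7)\log\Delta$ and $m=\lceil r\Lambda/\varepsilon^2\rceil$. Define

$$K=p\lambda_2^2,\qquad\nu=\lambda_1/\sqrt n,\qquad\sigma=\sqrt{K\Lambda/m},\qquad\gamma=\min(1,\sigma/\nu),$$

$$\eta=\gamma/K,\qquad\eta'=(e^\gamma-1)/K,\qquad\beta=\log(1+\eta'\nu^2).$$

Keep $m$ independent uniform columns $\zeta_1,\dots,\zeta_m$ by reservoir sampling. Let $M_t=\mu_0\exp\sum_{s<t}(\eta u_su_s^T-\beta I)$, where $u_s$ is the maximizer in $\tilde\ell(\zeta_s,M_s)$.

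Since $\|u_t\|^2\le K$, the Golden–Thompson inequality gives $e^\beta\operatorname{Tr}M_{t+1}\le\operatorname{Tr}M_t+\eta'u_t^TM_tu_t$. Summing over $t$,

$$\eta'\sum_t\big(u_t^TM_tu_t-\nu^2\operatorname{Tr}M_t\big)\ge\operatorname{Tr}M_{m+1}-e^\beta p\mu_0. \tag{7.1}$$

Put $\lambda'=\sqrt n(\nu+\sigma)$ and $M=(X^*X^{*T})^{1/2}/\lambda'$. Then $\|M\|\le H(Z)/\lambda_1^2\le\Delta^6$. Apply Klein's inequality $\operatorname{Tr}N(\log N-\log M_{m+1})\ge\operatorname{Tr}(N-M_{m+1})$ to $N=\eta'M/\eta$. It gives

$$\eta'\sum_tu_t^TMu_t\le\operatorname{Tr}M_{m+1}+(\beta m+\Lambda)\frac{\eta'}\eta\operatorname{Tr}M. \tag{7.2}$$

Subtract (7.1) from (7.2), and divide by $2\eta'm$. We have $\tilde\ell(\zeta_t,M_t)-\tilde\ell(\zeta_t,M)\le\frac12u_t^T(M-M_t)u_t$, and

$$\frac\beta\eta+\frac\Lambda{\eta m}\le(1+\gamma)\nu^2+\frac{\sigma^2}\gamma\le(\nu+\sigma)^2.$$

The column $\zeta_t$ is independent of $M_t$. By convexity, $\bar M=\frac1m\sum_{t\le m}M_t$ therefore satisfies, up to a negligible error,

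$$\mathbb E\Big[\sum_{t\le n}\tilde\ell(z_t,\bar M)+\frac{\lambda_1^2}2\operatorname{Tr}\bar M\Big]\le\sum_{t\le n}\tilde\ell(z_t,M)+\frac{\lambda'^2}2\operatorname{Tr}M\le H(Z-X^*)+\lambda'\|X^*\|_*.$$

The last step uses $\tilde\ell(z,M)\le H(z-x)+\frac12x^TM^+x$ for $x$ in the range of $M$. The excess over $\mathcal P(X^*)$ is $\sqrt n\,\sigma\|X^*\|_*\le\varepsilon\lambda_2\sqrt{np}\|X^*\|_F$.

On the orthogonal complement of the span of the $u_t$, the matrix $\bar M$ acts as a scalar at most $\mu_0$. Deleting that part has negligible cost. We factor the remainder as $LL^T/\lambda_1$. $\square$

## 8 Technical Lemmas

**Lemma 3** [Nisan 1992] For every constant $C$, there is a generator with seed length $O(\log^2\Delta)$, computable in polylogarithmic space, with the following property. For every read-once branching program of width and length at most $\Delta^C$, using the generator in place of uniform bits changes the law of the final state by at most $\Delta^{-C}$ in total variation.

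**Lemma 4** [Warren 1968; see Goldberg & Jerrum 1995] A family of $s$ real polynomials of degree at most $d$ in $v\le s$ variables realizes at most $(8eds/v)^v$ sign patterns in $\{-,0,+\}^s$.

**Lemma 5** [Projected stochastic gradient descent; see Bubeck 2015] Let $f$ be convex on the Euclidean ball of radius $R$ about the origin, with unbiased stochastic gradients of norm at most $G$. Start at the origin and take $T$ projected steps of size $R/(G\sqrt T)$. The average iterate $\bar x$ satisfies $\mathbb Ef(\bar x)-\min f\le RG/\sqrt T$.

## 9 Comparison with Earlier Guarantees

**Stochastic methods.** Feng, Xu & Yan (2013) prove asymptotic stationarity and then argue that a full-rank stationary point is optimal. That step, Theorem 6 of their supplement, needs the spectral bound $\|W\|_2\le1$ in its equation (8.7), which is not verified there. None of our proofs uses it.

Lyu (2022) gives rates for online majorization methods of this kind, but the rates concern stationarity. Garber (2020) obtains global rates with low-rank iterates, given a warm start and an eigengap. Narayanamurthy & Vaswani (2018) recover a planted subspace, under a model for the data and the outliers and from a good initial estimate. Theorems 1 and 3 need none of these conditions. They concern the objective value and make no claim about a planted subspace.

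**Streaming methods.** For entrywise $\ell_1$ approximation with arriving columns, Song, Woodruff & Zhong (2017) obtain a factor $\mathrm{poly}(r,\log p)$ in $\tilde O(pr)$ space. Jiang et al. (2021) select $\tilde O(r)$ columns in the same space, within a factor $\tilde O(\sqrt r)$ of the best $r$ columns. Taking $\lambda_2$ and $\lambda_1/\lambda_2$ polynomially small in Theorem 1 gives the factor $1+\varepsilon$, up to a negligible additive error, against all rank-$r$ matrices and with width $r$.

For the squared loss, the corresponding memory is $\tilde\Theta(pr/\varepsilon)$, by Ghashami & Phillips (2014) and Woodruff (2014). Theorems 1 and 2 show that the robust problem (1.1) costs one more factor of $1/\varepsilon$.

**Running time.** The problem solved by Theorem 1 contains entrywise $\ell_1$ approximation as a limiting case. Its exact version is NP-hard already at rank one, by Gillis & Vavasis (2018). We do not know whether relative error, optimal memory and polynomial time can be achieved together when (1.1) is promised to have a solution of rank at most $r$.
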